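\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem*{main}{Theorem}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{From high to low dimension:\\ random slices of isotropic boundary value problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a large class of linear and nonlinear boundary value problems in $\R^d$ can be solved approximately on random affine slices whose dimension $m$ does not depend on $d$. The domain may be any bounded open set.

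First, we consider convex variational problems with $p$-growth that depend on the gradient only through its length. Measurable coefficients and obstacles are allowed. The mean of the sliced solutions approximates the solution in $W^{1,p}$ with relative error $O(m^{-\alpha(p)})$. For $p=2$ we obtain $\alpha=1/2$, and for the Laplacian we find the optimal constants.

Second, for the Poisson and optimal stopping problems with bounded source and Lipschitz boundary data or reward, one random slice through $x$ determines $u(x)$. The mean square error is $O(1/m)$, up to a factor logarithmic in $m$ and in the relative distance of $x$ to the boundary. The order $1/m$ is optimal.

As an application, the $p$-Laplace problem with a zeroth order term and zero Dirichlet data on a convex domain can be solved to normalized $L^2$ accuracy $\gamma$ from a number of evaluations of the data that is independent of $d$. Its solution is approximated by ReLU networks that are larger than those for the data by a factor independent of $d$. These two bounds are not polynomial in $1/\gamma$.
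\end{abstract}

\section{Introduction}

Grid methods solve very general elliptic problems, but only in low dimension. Monte Carlo methods work in high dimension, but they need a representation of the solution that is cheap to simulate. For the Poisson problem
\begin{equation}\label{e:poisson}
\tfrac12\Delta u=-f\ \text{ in }D\subset\R^d,\qquad u=g\ \text{ on }\partial D,
\end{equation}
Beznea, C\^impean, Lupa\c scu-Stamate, Popescu and Zarnescu \cite{BCLPZ} used the walk on spheres to build Monte Carlo and deep neural network (DNN) approximations of polynomial complexity, under a uniform exterior ball condition. On an arbitrary open set they obtain convergence without a rate. They also propose that their program should extend to discontinuous coefficients and to nonlinear equations.

This raises the question of how much the dimension matters when the boundary and the coefficients are irregular and the equation is nonlinear. We show that for isotropic problems it matters very little. Instead of sampling Brownian paths, we sample a subspace of bounded dimension and solve a boundary value problem there.

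\subsection{Brief technical description of the main results}

Throughout, $D\subset\R^d$ is bounded and open, $R$ is its diameter, and $r(x):=\dist(x,\R^d\setminus D)$. We write $|f|_\infty$ for the sup-norm and $|g|_1$ for the Lipschitz constant. For $1<p<\infty$, let $p'$ be the conjugate exponent and $p^*:=\max(p,p')$.

Let $E$ be a uniformly distributed $m$-dimensional subspace of $\R^d$, with orthogonal projection $P_E$, and set
\[
\xi_E:=\sqrt{d/m}\,P_E\xi,\qquad \nabla_Ev:=(\nabla v)_E .
\]
The \emph{slices} of $D$ are the sets $D\cap(y+E)$, $y\in E^\perp$. We compare the functionals
\begin{equation}\label{e:J}
J(v):=\int_D L(x,|\nabla v|)+F(x,v)\,dx,\qquad J_E(v):=\int_D L(x,|\nabla_E v|)+F(x,v)\,dx .
\end{equation}
The second one contains no derivative across the slices. Minimizing it therefore amounts to solving a separate $m$-dimensional problem on each slice.

\begin{main}[Part I; see Theorem \ref{t:var}]
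Assume that $L(x,\rho)$ and $\partial_\rho L(x,\rho)$ vanish at $\rho=0$, that $\Lambda^{-1}\rho^{p-2}\le\partial_\rho^2L\le\Lambda\rho^{p-2}$, and that $F(x,\cdot)$ is convex, as specified in (A1)--(A2) below. Both need only be measurable in $x$. Let $u$ and $u_E$ minimize $J$ and $J_E$ with the same Dirichlet data $g\in W^{1,p}(D)$. Then, for $m_0(p)\le m\le d$,
\[
\big(\EE\|\nabla_E(u_E-u)\|_p^p\big)^{1/p}+\|\nabla(\EE u_E-u)\|_p\le C(p,\Lambda)\,m^{-\alpha(p)}\,\|\nabla u\|_p ,
\]
where $\alpha(p)>0$, $\alpha(2)=1/2$ and $m_0(2)=3$.
\end{main}

This covers the $p$-Laplacian, the conductivity equation $\operatorname{div}(a\nabla u)=f$ with a measurable uniformly elliptic scalar $a$, monotone semilinear terms, and obstacle problems.

The second result concerns the value at a prescribed point. Let $\Theta$ be a $d\times m$ matrix with independent standard Gaussian entries. In Subsection \ref{ss:point} we define a diffusion on the slice $x+\Theta\R^m$. Using it in place of Brownian motion in the Feynman--Kac formula gives a number $u_\Theta(x)$, which depends on $(D,f,g)$ only through their restriction to that slice.

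\begin{main}[Part II; see Theorem \ref{t:point}]
Let $f$ be bounded and $g$ Lipschitz. Let $u$ be the probabilistic solution of \eqref{e:poisson}, or the value of the associated optimal stopping problem. There is an absolute constant $C$ such that, for all $x\in D$ and $6\le m\le d$,
\[
\EE|u_\Theta(x)-u(x)|^2\le \frac Cm\,\Big(R|g|_1+\frac{R^2}{d}|f|_\infty\Big)^2\log\frac{mR}{r(x)} .
\]
\end{main}

Part I has the following consequence for complexity.

\begin{main}[Part III; see Theorem \ref{t:MC}, Corollary \ref{c:convex} and Theorem \ref{t:NN}]
Let $D$ be convex, let $|f|_\infty\le1$, and let $u\in W_0^{1,p}(D)$ solve $u-\Delta_pu=f$. For $\gamma\in(0,1/2)$ there is a Monte Carlo estimator $\widehat u(x)$ that uses at most $\exp(C(p)\gamma^{-5p^*})$ values of $f$ and $r$ and satisfies
\[
\EE\,\frac1{|D|}\int_D|u-\widehat u|^2\,dx\le\gamma^2 .
\]
If ReLU DNNs of size and depth at most $S$ approximate $f$ on $D$ and $r$ on $\R^d$ uniformly within $\eps_0(p,\gamma)$, then a ReLU DNN of size $C(p,\gamma)S$ approximates $u$ with the same accuracy.
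\end{main}

\begin{rem}
The scope of these statements is as follows.
\begin{enumerate}[label=(\roman*)]
\item Parts I and II are reductions. The sliced problem still has to be solved, and we give no algorithm for it on an arbitrary open set.
\item In information-based complexity, the curse of dimensionality means exponential growth in $d$ at a fixed accuracy \cite{KU}. Part III excludes any growth in $d$ of the number of evaluations. It does not give the polynomial dependence on $1/\gamma$ that \cite{BCLPZ} obtains in the linear case.
\item For quasilinear equations the error is measured in integral norms. The pointwise estimate concerns equations whose principal part is the Laplacian.
\end{enumerate}
\end{rem}

\subsection{On related previous work}

\paragraph{Linear boundary value problems.}
Grohs and Herrmann \cite{GH} derived DNN approximations from the walk on spheres on convex domains. The paper \cite{BCLPZ} treats the sup-norm and more general domains, and Kleinberg and Kruse \cite{KK} include drift and killing. The rates in these works depend on geometric assumptions on the boundary.

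\paragraph{Nonlinear problems.}
Multilevel Picard methods have polynomial cost for certain semilinear elliptic equations on $\R^d$ \cite{BGJ}. For optimal stopping in discrete time, Chen and Goldberg \cite{CG} use nested simulation, with a number of paths that depends only on the accuracy. For variational problems, Marwah, Lipton, Lu and Risteski \cite{MLLR} bound the Barron norm of an approximate solution by a power of $d$ whose exponent grows with the accuracy, under Barron-type assumptions on the data and the Lagrangian. C\^impean, Grecu and Zarnescu \cite{CGZ} apply the walk on spheres to quasilinear equations by means of a partition of the domain.

\paragraph{Sections and projections.}
Our results are analogues, for differential equations, of the Johnson--Lindenstrauss lemma \cite{JL}. On a ball, a harmonic function equals the mean of the solutions on the sections through the given point; this is Malmheden's theorem, as extended in \cite{AKS}. Mattila \cite{Ma} bounded the capacity of a set by an integral of the capacities of its sections, which is the closest precedent we know for Corollary \ref{c:sharp}.

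\paragraph{Borrowed tools.}
Lemma \ref{l:avg} is in the spirit of velocity averaging \cite{GLPS}. Its $L^p$ version uses the dimension-free estimates of Stein and Cowling \cite{St70,St83,Co}. For $m=2$, the process of Subsection \ref{ss:point} is the fake Brownian motion of Oleszkiewicz \cite{Ol}. Corollary \ref{c:unif} uses the auxiliary grid argument of \cite{BCLPZ}.

\subsection{Our contribution}

\paragraph{Reduction of the equation.}
Concentration of measure shows that the restriction of a fixed function to random slices has almost the same energy. It does not show that the restriction of a minimizer is almost minimal, because competitors may depend on $E$ and be discontinuous across the slices. We prove that the mean of such competitors is a Sobolev function in all $d$ variables, with almost no loss in the constant.

\paragraph{No regularity.}
The proofs of Parts I and II use only the energy of the solution. For this reason the boundary, the coefficients and the free boundaries need no smoothness.

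\paragraph{Nonlinear principal part.}
To our knowledge, Part III is the first bound independent of $d$ for a quasilinear Dirichlet problem whose source is only assumed to be bounded.

\subsection{Organization of the paper}

Section \ref{s:main} states the results on slices and the Monte Carlo estimator. Section \ref{s:NN} states the result on networks. The proofs are collected in Section \ref{s:proofs}, in the same order.

\section{The presentation of the main results}\label{s:main}

Constants $C,c>0$ may change from line to line. They never depend on $d$, $m$ or $D$.

\subsection{An averaging lemma}\label{ss:avg}

The probability space $\Omega$ carries $E$ and possibly other random variables. We write $\|\cdot\|_{p,\Omega}$ for the $L^p$ norm with respect to $\PP\otimes dx$. Let $\mathcal W^p$ be the space of jointly measurable functions $v(\omega,x)$ such that
\begin{itemize}
\item almost surely, the restriction of $v$ to almost every slice belongs to $W_0^{1,p}$ of that slice;
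\item $\|v\|_{p,\Omega}+\|\nabla_Ev\|_{p,\Omega}<\infty$.
\end{itemize}
This space contains $W_0^{1,p}(D)$. For $3\le m\le d$, set
\[
\kappa:=\frac{m(d-2)}{d(m-2)}\le 1+\frac2{m-2},\qquad
\eps_m:=\begin{cases}m^{-1/2},&p=2,\\ m^{-1/(2p^*)},&p\ne2.\end{cases}
\]

\begin{lem}\label{l:avg}
For $1<p<\infty$ there are $m_0(p)$ and $C=C(p)$, with $m_0(2)=3$, such that the following holds for $m_0(p)\le m\le d$. If $v\in\mathcal W^p$, then $\bar v:=\EE v$ belongs to $W_0^{1,p}(D)$, and
\begin{align}
\|\nabla\bar v\|_p&\le C\|\nabla_Ev\|_{p,\Omega},\label{e:avg1}\\
\Big|\int_D\sigma\cdot\nabla\bar v-\EE\int_D\sigma_E\cdot\nabla_Ev\Big|&\le C\eps_m\|\sigma\|_{p'}\|\nabla_Ev\|_{p,\Omega}\quad\text{for all }\sigma\in L^{p'}(D;\R^d).\label{e:avg2}
\end{align}
For $p=2$, inequality \eqref{e:avg1} holds with $C=\sqrt\kappa$.

\smallskip\noindent Proof in Subsection \ref{pf:avg}.
\end{lem}

\subsection{Variational problems on parallel slices}\label{ss:var}

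Fix $g\in W^{1,p}(D)$ and Borel functions $L,F$. A prime on $L$ denotes a derivative in $\rho$. We assume:
\begin{enumerate}[label=(A\arabic*)]
\item $L(x,\cdot)\in C^1[0,\infty)\cap C^2(0,\infty)$, $L(x,0)=L'(x,0)=0$, and $\Lambda^{-1}\rho^{p-2}\le L''(x,\rho)\le\Lambda\rho^{p-2}$.
\item $F(x,\cdot):\R\to(-\infty,\infty]$ is convex and lower semicontinuous, and $F(x,s)\ge-f_0(x)(1+|s|)$ for some $f_0\in L^{p'}(D)$. The functional $J$ is not identically infinite on $g+W_0^{1,p}(D)$.
\end{enumerate}
Obstacles are imposed by letting $F(x,\cdot)$ be infinite outside an interval. Let $u$ be the minimizer of $J$ on $g+W_0^{1,p}(D)$. Let $u_E$ be the function which, on almost every slice, minimizes the integral of $L(x,|\nabla_Ev|)+F(x,v)$ over that slice with Dirichlet data $g$.

The basic estimate applies to any competitor.

\begin{prop}\label{p:stab}
Assume (A1)--(A2) and $m_0(p)\le m\le d$. Suppose that $F(x,s)-\frac\lambda2s^2$ is convex in $s$ for some $\lambda\ge0$. If $v\in g+\mathcal W^p$ and $\EE J_E(v)<\infty$, then
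\begin{multline}\label{e:stab}
c\,\EE\int_D(|\nabla_Ev|+|\nabla_Eu|)^{p-2}|\nabla_E(v-u)|^2+\frac\lambda2\|v-u\|_{2,\Omega}^2\\
\le\EE\big[J_E(v)-J_E(u)\big]+C\eps_m\|\nabla u\|_p^{p-1}\|\nabla_E(v-u)\|_{p,\Omega},
\end{multline}
where $c$ and $C$ depend only on $p$ and $\Lambda$. If $m=d\ge1$, this holds without the last term.

\smallskip\noindent Proof in Subsection \ref{pf:var}.
\end{prop}

\begin{thm}\label{t:var}
Assume (A1)--(A2) and $m_0(p)\le m\le d$. Then $\EE u_E\in g+W_0^{1,p}(D)$ and
\[
\|\nabla_E(u_E-u)\|_{p,\Omega}+\|\nabla(\EE u_E-u)\|_p\le C(p,\Lambda)\,\eps_m^{\min(1,\,1/(p-1))}\,\|\nabla u\|_p .
\]

\smallskip\noindent Proof in Subsection \ref{pf:var}.
\end{thm}

For the Laplacian the constants can be determined exactly. Let $G$ be the inverse of the Dirichlet operator $-\Delta$ on $D$. Let $G_Ef$ solve $-\frac dm\Delta_Ev=f$ with zero boundary data on each slice, where $\Delta_E$ is the Laplacian of the slice.

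\begin{coro}\label{c:sharp}
For every bounded open set $D$, every $f\in L^2(D)$ and $3\le m\le d$,
\[
\langle f,Gf\rangle\le\EE\langle f,G_Ef\rangle\le\kappa\,\langle f,Gf\rangle,\qquad
\EE\|\nabla_E(G_Ef-Gf)\|_2^2\le\frac{2(d-m)}{d(m-2)}\,\|\nabla Gf\|_2^2 .
\]
All three constants are optimal for every such $m$ and $d$.

\smallskip\noindent Proof in Subsection \ref{pf:var}.
\end{coro}

In particular, three-dimensional slices determine the quadratic form of $G$ within a factor $3$, in every dimension $d\ge3$ and on every bounded open set.

\subsection{A single slice through a given point}\label{ss:point}

Let $\mathbb S$ be the unit sphere of $\R^m$, with normalized measure $dw$, and let $\mathcal A:=\frac1{m-1}\Delta_{\mathbb S}$. Let $(w_t)_{t>0}$ be the diffusion on $\mathbb S$ with generator $\frac1{2t}\mathcal A$ and uniform marginals, independent of $\Theta$. It is a stationary spherical Brownian motion run in logarithmic time. Set
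\begin{equation}\label{e:X}
X_0:=x,\qquad X_t:=x+\sqrt t\,\Theta w_t .
\end{equation}
Given $\Theta$, this process stays in $x+\Theta\R^m$, and it is a continuous martingale because $\mathcal Aw=-w$. Without conditioning, $X_t$ has the law of $x+B_t$ for each $t$, where $B$ is a standard Brownian motion in $\R^d$.

The next estimate compares reaction--diffusion equations for the two processes. Its constant does not depend on the strength of the reaction. This will allow us to impose boundaries and obstacles by penalization.

\begin{prop}\label{p:para}
Let $m\ge6$ and $0<t_0<T$. Let $g$ be bounded and Lipschitz on $\R^d$. Let $F(y,s)$ be Borel, nonincreasing and uniformly Lipschitz in $s$, with $F(\cdot,0)$ bounded. Let $h$ and $v$ be the bounded mild solutions, on $[t_0,T]\times\R^d$ and $[t_0,T]\times\mathbb S$, of
\begin{align*}
\partial_th+\tfrac12\Delta h+F(y,h)&=0,& h(T,y)&=g(y),\\
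\partial_tv+\tfrac1{2t}\mathcal Av+F(x+\sqrt t\,\Theta w,v)&=0,& v(T,w)&=g(x+\sqrt T\,\Theta w).
\end{align*}
Then, with an absolute constant $C$,
\[
\EE\int_{\mathbb S}\big|v(t_0,w)-h(t_0,x+\sqrt{t_0}\,\Theta w)\big|^2dw\le\frac Cm\Big(1+\log\frac T{t_0}\Big)\int_{t_0}^T\EE|\nabla h(t,x+B_t)|^2\,dt .
\]

\smallskip\noindent Proof in Subsection \ref{pf:point}.
\end{prop}

Now let $f$ be bounded and Borel on $D$, and let $g$ be Lipschitz on $\overline D$. For a continuous path $Z$ started at $x\in D$, let $\tau$ be its exit time from $D$, and put
\[
Y_t(Z):=g(Z_t)+\int_0^tf(Z_s)\,ds,\qquad \M:=R|g|_1+\frac{R^2}d|f|_\infty .
\]
We consider the Poisson problem and the optimal stopping problem, with their sliced versions:
\begin{align}
u(x)&:=\EE\,Y_\tau(x+B),& u_\Theta(x)&:=\EE\big[Y_\tau(X)\mid\Theta\big],\tag{P}\\
u(x)&:=\sup_\vartheta\EE\,Y_{\vartheta\wedge\tau}(x+B),& u_\Theta(x)&:=\sup_\vartheta\EE\big[Y_{\vartheta\wedge\tau}(X)\mid\Theta\big].\tag{S}
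\end{align}
Here $\vartheta$ ranges over the stopping times of $B$ and, for fixed $\Theta$, over those of $w$. In case (P), $u$ solves \eqref{e:poisson}. In case (S), it is the probabilistic solution of the obstacle problem $\min(-\frac12\Delta u-f,\,u-g)=0$ with boundary data $g$.

\begin{thm}\label{t:point}
In both cases, for every bounded open set $D$, every $x\in D$ and $6\le m\le d$,
\[
\EE|u_\Theta(x)-u(x)|^2\le \frac{C\M^2}m\,\log\frac{mR}{r(x)},
\]
with an absolute constant $C$.

\smallskip\noindent Proof in Subsection \ref{pf:point}.
\end{thm}

Up to the logarithm, no other use of the slice is better.

\begin{prop}\label{p:lower}
Let $D$ be the unit ball, $x=0$ and $g=0$, in case (P). Consider any rule that estimates $u(0)$ from the restriction of $f$ to an $m$-dimensional subspace chosen independently of $f$. If $d$ is large enough in terms of $m$, there is $f$ with $\M\le4$ for which the mean square error is at least $c/m$, with $c>0$ absolute.

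\smallskip\noindent Proof in Subsection \ref{pf:point}.
\end{prop}

As in \cite{BCLPZ}, the same samples can serve all points at once.

\begin{coro}\label{c:unif}
In case (P), let $\gamma,\eta\in(0,1/2)$ and $0<\delta<R$. Assume that
\[
C\gamma^{-2}\log\frac R{\gamma\delta}\le m\le d,\qquad N\ge C\Big(d\log\frac{dR}{\gamma\delta}+\log\frac1\eta\Big),
\]
and let $\Theta_1,\dots,\Theta_N$ be independent copies of $\Theta$. There is a finite set $\Xi\subset D$ such that, with probability at least $1-\eta$,
\[
\sup_{r(x)\ge\delta}\Big|u(x)-\operatorname*{median}_{i\le N}u_{\Theta_i}(x^\Xi)\Big|\le\gamma\M ,
\]
where $x^\Xi$ is a point of $\Xi$ nearest to $x$.

\smallskip\noindent Proof in Subsection \ref{pf:point}.
\end{coro}

\subsection{Monte Carlo approximations for quasilinear problems}\label{ss:MC}

Let $\psi_-$ and $\psi_+$ be $K$-Lipschitz functions on $\R^d$ that vanish outside $D$ and satisfy $-1\le\psi_-\le0\le\psi_+\le1$. Let $f:\R^d\to[-1,1]$ be Borel; its values outside $D$ will play no role. Write $\mathbf y:=(f,\psi_-,\psi_+)$. We consider the minimizer $u$ of
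\begin{equation}\label{e:model}
\int_D\frac1p|\nabla v|^p+\frac12v^2-fv\,dx\qquad\text{among }v\in W_0^{1,p}(D)\text{ with }\psi_-\le v\le\psi_+ .
\end{equation}

\begin{thm}\label{t:MC}
Let $1<p<\infty$, $K\ge1$ and $\gamma\in(0,1/2)$. There is a finite set $\mathcal C$ of continuous functions, depending only on $(p,K,\gamma)$, with the following property. For every $d$ there are a number $N\le\exp(C(p,K)\gamma^{-5p^*})$, random vectors $z_1,\dots,z_N\in\R^d$ and a random $\Phi\in\mathcal C$ such that
\begin{equation}\label{e:est}
\widehat u(x):=\Phi\big(\mathbf y(x+z_1),\dots,\mathbf y(x+z_N)\big)
\end{equation}
satisfies $\EE\int_D|u-\widehat u|^2\le\gamma^2|D|$ for all $D$ and $\mathbf y$ as above.

\smallskip\noindent Proof in Subsection \ref{pf:MC}.
\end{thm}

The shifts $z_i$ depend neither on $x$ nor on the data. Evaluating $\Phi$ means solving a convex problem on a cube whose dimension is bounded independently of $d$.

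For Dirichlet problems the obstacles come from a barrier. We assume that $\Delta r\le0$ weakly in $D$. This is the defective convexity condition of \cite{BCLPZ} with zero defect, and it holds on every convex domain.

\begin{coro}\label{c:convex}
Assume that $\Delta r\le0$ weakly in $D$, that $|f|_\infty\le1$, and that $\gamma\in(0,1/2)$.
\begin{enumerate}[label=(\roman*)]
\item The solution $u\in W_0^{1,p}(D)$ of $u-\Delta_pu=f$ is the minimizer of \eqref{e:model} for $\psi_\pm=\pm\min(1,Kr)$ and $K=2^{1/(p-1)}$. After a dilation, Theorem \ref{t:MC} therefore applies to $u-\nu\Delta_pu=f$, uniformly in $\nu>0$.
\item Let $u\in W_0^{1,p}(D)$ solve $-\Delta_pu=f$, and let $\lambda_0>0$ be a known constant with $\lambda_0\|v\|_p^p\le\|\nabla v\|_p^p$ on $W_0^{1,p}(D)$. There is an estimator $\widehat u(x)$ that uses at most $\exp(\gamma^{-C(p)})$ values of $f$ and $r$ and satisfies $\EE\int_D|u-\widehat u|\le\gamma\lambda_0^{-1/(p-1)}|D|$.
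\end{enumerate}

\noindent Proof in Subsection \ref{pf:MC}.
\end{coro}

In (ii), the quantity $\lambda_0^{-1/(p-1)}|D|$ is the a priori bound on $\|u\|_1$ given by the energy estimate.

\section{DNN counterpart of the main results}\label{s:NN}

The size of a ReLU DNN is its number of nonzero weights. Once the random choices in \eqref{e:est} are fixed, the estimator is a composition of translates of the data with a function that does not depend on $d$. This yields the following statement.

\begin{thm}\label{t:NN}
For $1<p<\infty$, $K\ge1$ and $\gamma\in(0,1/2)$ there are $\eps_0>0$ and $C_0<\infty$, depending only on $(p,K,\gamma)$, with the following property. In the setting of \eqref{e:model}, suppose that ReLU DNNs of size and depth at most $S$ approximate $f$ on $D$ and $\psi_\pm$ on $\R^d$, uniformly within $\eps_0$. Then there is a ReLU DNN $\mathbb U$ such that
\[
\frac1{|D|}\int_D|u-\mathbb U|^2\,dx\le\gamma^2,\qquad {\rm size}(\mathbb U)\le C_0S .
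\]

\smallskip\noindent Proof in Subsection \ref{pf:MC}.
\end{thm}

The dimension enters only through $S$. For the Dirichlet problem of Corollary \ref{c:convex}(i), networks for $\psi_\pm$ are obtained from a network for $r$.

\section{Proofs of the main results}\label{s:proofs}

\subsection{Proofs for Subsection \ref{ss:avg}}\label{pf:avg}

For a unit vector $e$, let $\beta:=|P_Ee|^2$ and $\zeta:=|e_E|^2=\frac dm\beta$. The variable $\beta$ has the law Beta$(\frac m2,\frac{d-m}2)$, so
\[
\EE\zeta=1,\qquad \EE\zeta^{-1}=\kappa .
\]
The variable $\chi_m^2/m$ has the law of $\zeta$ times an independent $\chi_d^2/d$. By Jensen's inequality, $\EE\varphi(\zeta)\le\EE\varphi(\chi_m^2/m)$ for convex $\varphi$. Hence, for $q\ge1$ and integers $n\ge1$,
\begin{equation}\label{e:mom}
(\EE|\zeta-1|^q)^{1/q}\le C_qm^{-1/2},\qquad \EE\zeta^{-n}\le2^n\ \text{ if }m\ge4n .
\end{equation}

We use two known facts, valid for $1<q<\infty$ with $C_q$ independent of the dimension.
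\begin{itemize}
\item The vector Riesz transform $\mathbf R$, with symbol $i\xi/|\xi|$, satisfies $\||\mathbf Rh|\|_q\le C_q\|h\|_q$ \cite{St83}.
\item The imaginary powers satisfy $\|(-\Delta)^{iy}\|_{L^q\to L^q}\le C_qe^{\pi|y|}$ for real $y$ \cite{St70,Co}.
\end{itemize}
By Fubini's theorem, the same bounds hold for the corresponding operators $\mathbf R_E$ and $(-\Delta_E)^{iy}$ along the slices.

\begin{proof}[Proof of Lemma \ref{l:avg}]
For $\sigma\in L^2(\R^d;\R^d)$, define a random vector field $\mathcal T\sigma$ by
\[
\widehat{\mathcal T\sigma}(\xi):=\frac{\xi_E}{|\xi_E|^2}\big(\xi\cdot\widehat\sigma(\xi)-\xi_E\cdot\widehat\sigma(\xi)_E\big).
\]
It is tangent to the slices, and it corrects the divergence of $\sigma_E$.

\emph{Step I (the $L^2$ bound).} Let $e=\xi/|\xi|$. Then $P_Ee=\beta e+\sqrt{\beta(1-\beta)}\,e'$, where $e'$ is uniform on the unit sphere of $e^\perp$ and independent of $\beta$. Write $\widehat\sigma(\xi)=ae+b$ with $b\cdot e=0$. Then
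\[
|\widehat{\mathcal T\sigma}(\xi)|^2=\frac1\zeta\Big|(1-\zeta)a-\frac dm\sqrt{\beta(1-\beta)}\;e'\cdot b\Big|^2 .
\]
The cross term has mean zero, and therefore
\[
\EE|\widehat{\mathcal T\sigma}(\xi)|^2=(\kappa-1)|a|^2+\frac{d-m}{m(d-1)}|b|^2\le\frac2{m-2}|\widehat\sigma(\xi)|^2 .
\]
Thus $\|\mathcal T\sigma\|_{2,\Omega}^2\le\frac2{m-2}\|\sigma\|_2^2$. By Plancherel's theorem, almost surely,
\begin{equation}\label{e:flux}
\int\mathcal T\sigma\cdot\nabla_E\varphi=\int\sigma\cdot\nabla\varphi-\int\sigma_E\cdot\nabla_E\varphi\qquad\text{for all }\varphi\in C_c^\infty(\R^d).
\end{equation}

\emph{Step II (the $L^{p'}$ bound).} Let $S_z$ be the random multiplier with symbol $(|\xi|/|\xi_E|)^z$. We regard it as a map from functions on $\R^d$ to functions on $\Omega\times\R^d$. Fix $1<q<\infty$ and an integer $n>\max(q,q')$, and define $q_0\in(1,\infty)$ by $\frac1q=\frac{1-1/n}{q_0}+\frac1{2n}$. Assume that $m\ge4n$.

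By \eqref{e:mom} and Plancherel's theorem, $S_z$ is an analytic family with $L^2$ norm at most $2^{n/2}$ on the strip $0\le\operatorname{Re}z\le n$. On the line $\operatorname{Re}z=0$ it is, up to a unimodular constant, a product of imaginary powers of $-\Delta$ and $-\Delta_E$. Its $L^{q_0}$ norm there is at most $Ce^{\pi|z|}$. Stein's interpolation theorem gives $\|S_1h\|_{q,\Omega}\le C_q\|h\|_q$.

Since
\[
\mathcal T\sigma=\mathbf R_E\big(S_1\mathbf R^*\sigma-\mathbf R_E^*\sigma_E\big),
\]
and $\|\sigma_E\|_{q,\Omega}\le C_q\|\sigma\|_q$ by \eqref{e:mom}, the operator $\mathcal T$ is bounded on $L^q$ by a constant $C_q$.

For $p\ne2$, put $\theta=1/p^*$ and choose $q\in(1,\infty)$ with $\frac1{p'}=\frac\theta2+\frac{1-\theta}q$. We interpolate with Step I, using the Riesz--Thorin theorem for Hilbert-valued functions. For every $p$ and $m\ge m_0(p)$ we now have
\[
\|\mathcal T\sigma\|_{p',\Omega}\le C\eps_m\|\sigma\|_{p'} .
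\]

\emph{Step III (simple families).} Let $v=\sum_i1_{A_i}(\omega)\varphi_i(x)$ be a finite sum with $\varphi_i\in C_c^\infty(D)$. Insert $\varphi=v$ in \eqref{e:flux} and take expectations. This gives \eqref{e:avg2} for $\sigma\in L^2\cap L^{p'}$, hence for all $\sigma\in L^{p'}$. Inequality \eqref{e:avg1} follows by duality. For $p=2$, the Cauchy--Schwarz inequality gives
\[
|\xi|^2\,|\EE\widehat v(\xi)|^2\le\EE\zeta^{-1}\cdot\EE\big[|\xi_E|^2|\widehat v(\xi)|^2\big],
\]
which yields the constant $\sqrt\kappa$.

\emph{Step IV (density).} For a simple family we have $\bar v\in C_c^\infty(D)$. It therefore remains to show that simple families are dense in $\mathcal W^p$.

Fix $\omega$. Take a sequence $(\phi_i)\subset C_c^\infty(E)$ such that, for every open $O\subset E$, its members supported in $O$ are dense in $W_0^{1,p}(O)$. On each slice, replace $v$ by the first $\phi_i$ that is supported in the slice and lies within a given tolerance of $v$. Keeping finitely many indices, we approximate $v$ by a sum $\sum_i1_{B_i}(y)\phi_i(z)$, where $y\in E^\perp$ and $z\in E$.

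The set $B_i$ is contained in $\{y:y+\operatorname{supp}\phi_i\subset D\}$, which is open because $D$ is open. So $1_{B_i}$ can be approximated in $L^p$ by smooth functions with compact support in that set. No derivative in $y$ appears in the norm. Hence $v(\omega,\cdot)$ is a limit of elements of $C_c^\infty(D)$.

Finally, fix a countable $C^1$-dense subset of $C_c^\infty(D)$. For each $\omega$, choose its first member within a given tolerance of $v(\omega,\cdot)$, and again keep finitely many indices.
\end{proof}

\subsection{Proofs for Subsection \ref{ss:var}}\label{pf:var}

\begin{proof}[Proof of Proposition \ref{p:stab}]
We omit $x$ from the notation and put $A(\xi):=L'(|\xi|)\xi/|\xi|$, with $A(0)=0$. The Hessian of $\xi\mapsto L(|\xi|)$ has eigenvalues $L''(|\xi|)$ and $L'(|\xi|)/|\xi|$, both at least $c|\xi|^{p-2}$. Taylor's formula gives
\begin{equation}\label{e:breg}
L(|\xi|)-L(|\xi'|)-A(\xi')\cdot(\xi-\xi')\ge c(|\xi|+|\xi'|)^{p-2}|\xi-\xi'|^2 .
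\end{equation}
Let $z:=v-u\in\mathcal W^p$ and $\sigma:=A(\nabla u)$, and denote the last term of \eqref{e:stab} by $C\mathcal E$. In view of \eqref{e:breg}, it suffices to prove
\begin{equation}\label{e:goal}
\EE\int_DA(\nabla_Eu)\cdot\nabla_Ez+\EE\int_D\big(F(v)-F(u)\big)\ge\frac\lambda2\|z\|_{2,\Omega}^2-C\mathcal E .
\end{equation}

At a point where $\rho:=|\nabla u|>0$, let $\zeta:=|\nabla_Eu|^2/\rho^2$. The vectors $A(\nabla_Eu)$ and $\sigma_E$ have the same direction; this is where isotropy is used. By (A1),
\[
|A(\nabla_Eu)-\sigma_E|=\big|L'(\sqrt\zeta\rho)-\sqrt\zeta L'(\rho)\big|\le C\rho^{p-1}|\zeta-1|(1+\zeta)^p .
\]
Since $u$ is deterministic, \eqref{e:mom} gives $\|A(\nabla_Eu)-\sigma_E\|_{p',\Omega}\le Cm^{-1/2}\|\nabla u\|_p^{p-1}$. Together with \eqref{e:avg2}, this yields
\[
\EE\int_DA(\nabla_Eu)\cdot\nabla_Ez\ge\int_D\sigma\cdot\nabla(\bar v-u)-C\mathcal E .
\]
If $m=d$, the same holds with no error term.

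By Jensen's inequality,
\[
\EE\int_DF(v)\ge\int_DF(\bar v)+\frac\lambda2\|v-\bar v\|_{2,\Omega}^2 .
\]
By Lemma \ref{l:avg}, $\bar v$ is admissible for $J$. Dividing $J(u+t(\bar v-u))-J(u)\ge0$ by $t$ and letting $t\downarrow0$, we get
\[
\int_D\sigma\cdot\nabla(\bar v-u)+\int_D\big(F(\bar v)-F(u)\big)\ge\frac\lambda2\|\bar v-u\|_2^2 .
\]
The last three inequalities add up to \eqref{e:goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:var}]
On almost every slice, the functional is strictly convex, lower semicontinuous and coercive, and the restriction of $u$ has finite energy. So $u_E$ exists and is unique. It is jointly measurable by measurable selection \cite[Chapter III]{CV}. Comparison with $u$, together with Poincar\'e's inequality on the slices, shows that $u_E\in g+\mathcal W^p$ and $J_E(u_E)\le J_E(u)$.

Put $a:=\|\nabla_E(u_E-u)\|_{p,\Omega}$ and $b:=\|\nabla u\|_p$, and apply \eqref{e:stab} with $\lambda=0$. If $p\ge2$, we get $a^p\le C\eps_mb^{p-1}a$, as required.

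If $p<2$, H\"older's inequality bounds the first term of \eqref{e:stab} from below by $ca^2(a+b)^{p-2}$. Hence $a\le C\eps_mb^{p-1}(a+b)^{2-p}$. This gives first $a\le Cb$, and then $a\le C\eps_mb$.

In both cases the bound on $\EE u_E-u$ follows from \eqref{e:avg1}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:sharp}]
Let $u=Gf$ and $u_E=G_Ef$, and put
\[
a:=\langle f,u\rangle=\|\nabla u\|_2^2=\EE\|\nabla_Eu\|_2^2,\qquad b:=\EE\langle f,u_E\rangle=\EE\|\nabla_Eu_E\|_2^2 .
\]
Testing the sliced equation with $u$ gives $\int\nabla_Eu_E\cdot\nabla_Eu=a$. Hence $\EE\|\nabla_E(u_E-u)\|_2^2=b-a$, and $a\le b$. By Lemma \ref{l:avg},
\[
b=\int\nabla u\cdot\nabla\EE u_E\le\sqrt a\,\sqrt{\kappa b},
\]
so $b\le\kappa a$. This proves the three inequalities, since $\kappa-1=\frac{2(d-m)}{d(m-2)}$.

On the unit ball with $f=1$, we have $u_E=u=(1-|x|^2)/(2d)$, so $b=a$. Next, fix a nonzero $f\ge0$ in $C_c^\infty(\R^d)$, and let $D$ increase to $\R^d$ through balls. As $m\ge3$, monotone convergence gives $a\to\int|\widehat f|^2|\xi|^{-2}$ and $b\to\EE\int|\widehat f|^2|\xi_E|^{-2}$. Thus $b/a\to\kappa$.
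\end{proof}

\subsection{Proofs for Subsection \ref{ss:point}}\label{pf:point}

Let $\mathcal N$ be the standard Gaussian measure on $\R^d$, and let $\mathcal L:=\Delta-y\cdot\nabla$. The map
\[
\iota:L^2(\mathcal N)\to L^2(\Omega\times\mathbb S),\qquad(\iota U)(w):=U(\Theta w),
\]
is an isometry. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norms and inner products of both spaces. Let $\mathcal D(e):=\|(-\mathcal A)^{1/2}e\|^2$. The next lemma plays the role of \eqref{e:avg2}.

\begin{lem}\label{l:sph}
Let $m\ge6$. Then $\iota$ maps the domain of $\mathcal L$ into the domain of $\mathcal A$. For $U$ in the domain of $\mathcal L$,
\begin{equation}\label{e:sph}
\big|\langle\mathcal A\iota U-\iota\mathcal LU,\,e\rangle\big|\le Cm^{-1/2}\|\nabla U\|\big(\mathcal D(e)^{1/2}+\|e\|\big).
\end{equation}
Moreover, $\EE\big|\int_{\mathbb S}\iota U\,dw-\int U\,d\mathcal N\big|^2\le\|U\|^2/m$ for every $U\in L^2(\mathcal N)$.
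\end{lem}

\begin{proof}
Let $U=\sum_kU_k$ be the Hermite decomposition. Then $\mathcal LU_k=-kU_k$ and $\|\nabla U\|^2=\sum_kk\|U_k\|^2$. By Mehler's formula,
\[
\EE\big[U_k(\Theta w)U_l(\Theta w')\big]=\delta_{kl}\|U_k\|^2(w\cdot w')^k .
\]
Let $\Pi_j$ be the projection onto spherical harmonics of degree $j$, and let $\lambda_j$ be the corresponding eigenvalue of $-\mathcal A$. Expand $s^k=\sum_jc_{kj}P_j(s)$ in zonal polynomials normalized by $P_j(1)=1$. The addition formula gives
\begin{equation}\label{e:ckj}
\langle\Pi_j\iota U_k,\Pi_j\iota U_l\rangle=\delta_{kl}\,c_{kj}\|U_k\|^2 .
\end{equation}
In particular, $c_{kj}\ge0$.

On zonal functions, $\mathcal A=\frac{1-s^2}{m-1}\partial_s^2-s\partial_s$. Hence
\begin{equation}\label{e:rec}
-\mathcal As^k=(k+b_k)s^k-b_ks^{k-2},\qquad b_k:=\frac{k(k-1)}{m-1}.
\end{equation}
Evaluating at $s=1$, we find
\[
\sum_jc_{kj}=1,\qquad\sum_jc_{kj}\lambda_j=k,\qquad\sum_jc_{kj}\lambda_j^2=k^2+2b_k\le2k^2 .
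\]
The last bound proves the assertion about domains.

The coefficient $c_{k0}=\int_{\mathbb S}w_1^k\,dw$ vanishes for odd $k$. It satisfies $c_{20}=1/m$ and $c_{k+2,0}=\frac{k+1}{k+m}c_{k0}$. Thus, for $k\ge1$,
\begin{equation}\label{e:zero}
c_{k0}\le1/m,\qquad k^2c_{k0}\le2k/m .
\end{equation}
The first of these bounds and \eqref{e:ckj} prove the last assertion of the lemma.

Put $a_k:=\sum_{j\ge1}c_{kj}/\lambda_j$. Compare the coefficients of $P_j$ in \eqref{e:rec}, divide by $\lambda_j$, and sum over $j\ge1$. This gives
\[
(k+b_k)a_k=1-c_{k0}+b_ka_{k-2}\quad(k\ge2),\qquad a_0=0,\quad a_1=1 .
\]
We claim that $a_k\le(1+\eps)/k$, where $\eps:=4/(m-5)$. This is clear for $k=1,2$. For $k\ge3$, the induction step requires $(1+\eps)\frac{2b_k}{k(k-2)}\le\eps$, which holds because $\frac{2b_k}{k(k-2)}\le\frac4{m-1}$. Consequently,
\begin{equation}\label{e:nonzero}
\sum_{j\ge1}c_{kj}\frac{(k-\lambda_j)^2}{\lambda_j}=k^2a_k-2k(1-c_{k0})+k\le\frac{6k}{m-5}.
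\end{equation}

Finally, $\Pi_j(\mathcal A\iota U-\iota\mathcal LU)=\sum_k(k-\lambda_j)\Pi_j\iota U_k$, and this sum is orthogonal by \eqref{e:ckj}. The Cauchy--Schwarz inequality, with \eqref{e:nonzero} for $j\ge1$ and \eqref{e:zero} for $j=0$, gives \eqref{e:sph}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:para}]
Introduce the time $\varsigma\in[0,\frac12\log(T/t_0)]$ by $t=Te^{-2\varsigma}$, and put $U(\varsigma,y):=h(t,x+\sqrt t\,y)$. Then
\begin{equation}\label{e:OU}
\partial_\varsigma U=\mathcal LU+2tF(x+\sqrt t\,y,U),\qquad \partial_\varsigma v=\mathcal Av+2tF(x+\sqrt t\,\Theta w,v).
\end{equation}
The reaction terms are bounded, and the initial values belong to the form domains of $\mathcal L$ and $\mathcal A$. By the spectral theorem, both equations hold in the strong $L^2$ sense.

The difference $e:=v-\iota U$ vanishes at $\varsigma=0$ and satisfies
\[
\partial_\varsigma e=\mathcal Ae+2t\big(F(\cdot,v)-F(\cdot,\iota U)\big)+\big(\mathcal A\iota U-\iota\mathcal LU\big).
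\]
We pair this equation with $e$. The reaction term is nonpositive, since $F$ is nonincreasing. By \eqref{e:sph} and Young's inequality,
\[
\frac{d}{d\varsigma}\|e\|^2\le\frac Cm\|\nabla U\|^2+\frac C{\sqrt m}\|\nabla U\|\,\|e\| .
\]
Therefore
\[
\sup_\varsigma\|e\|^2\le\frac Cm\int\|\nabla U\|^2d\varsigma+\frac Cm\Big(\int\|\nabla U\|\,d\varsigma\Big)^2\le\frac Cm\Big(1+\log\frac T{t_0}\Big)\int\|\nabla U\|^2d\varsigma .
\]
The last integral equals $\frac12\int_{t_0}^T\EE|\nabla h(t,x+B_t)|^2dt$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:point}]
Subtracting a constant, we may assume that $g(x)=0$. Extend $g$ to $\R^d$ with the same Lipschitz constant and with $|g|_\infty\le R|g|_1$. Extend $f$ by zero. Set
\[
T:=\frac{4R^2}d,\qquad t_0:=\frac{r(x)^2}{dm}.
\]

\emph{Step I (penalization).} For $j,\delta>0$ and $\mu\ge0$, let
\[
V:=j(\delta-r)_+,\qquad F(y,s):=f(y)-V(y)\big(s-g(y)\big)+\mu\big(g(y)-s\big)_+ .
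\]
In case (P) we take $\mu=0$. Let $h$, $v$ and $U$ be as in the preceding proof. By comparison, $|h|$ and $|v|$ are at most $|g|_\infty+T|f|_\infty\le4\M$.

We now bound the energy of $U$ independently of $j,\delta,\mu$. Put $\widetilde g(\varsigma,y):=g(x+\sqrt t\,y)$. Then
\[
\|\nabla\widetilde g\|\le\sqrt t\,|g|_1,\qquad\|\partial_\varsigma\widetilde g\|\le\sqrt{td}\,|g|_1,\qquad \big(F(y,s)-f(y)\big)\big(s-g(y)\big)\le0 .
\]
Pairing the first equation of \eqref{e:OU} with $U-\widetilde g$ gives
\[
\frac d{d\varsigma}\|U-\widetilde g\|^2+\|\nabla U\|^2\le t|g|_1^2+C\M\big(t|f|_\infty+\sqrt{td}\,|g|_1\big).
\]
Since $U=\widetilde g$ at $\varsigma=0$ and $t=Te^{-2\varsigma}$, we obtain $\int\|\nabla U\|^2d\varsigma\le C\M^2$. Proposition \ref{p:para} and the last assertion of Lemma \ref{l:sph} now yield
\begin{equation}\label{e:pen}
\EE\Big|\int_{\mathbb S}v(t_0,w)\,dw-\EE h(t_0,x+B_{t_0})\Big|^2\le\frac{C\M^2}m\log\frac{mR}{r(x)} .
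\end{equation}

\emph{Step II (passing to the limit).} Let $Z$ be either $x+B$, or $X$ with $\Theta$ fixed. The penalized equation is the Bellman equation for randomized stopping, as in \cite[Section 3.4]{Kr}, because $\mu a_+=\max_{0\le\beta\le\mu}\beta a$. By the Feynman--Kac formula, the corresponding term in \eqref{e:pen} equals
\[
\sup_\beta\EE\,Y_{\tau_\beta\wedge\tau_V\wedge T}(Z)-\EE\int_0^{t_0}f(Z_s)\,ds .
\]
Here $\beta$ ranges over adapted processes with values in $[0,\mu]$. The times $\tau_\beta$ and $\tau_V$ are those at which $\int_{t_0}^t\beta_s\,ds$ and $\int_{t_0}^tV(Z_s)\,ds$ exceed two independent exponential variables. The subtracted term has modulus at most $\M/m$.

The process $Y$ is bounded and continuous on $[0,T]$. Each $\tau_\beta$ is a mixture of stopping times. Conversely, a stopping time $\vartheta\ge t_0$ is approximated as $\mu\to\infty$ by choosing $\beta_t=\mu1_{t\ge\vartheta}$.

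As $j\to\infty$, the time $\tau_V$ decreases to $\inf\{t\ge t_0:r(Z_t)<\delta\}$. As $\delta\to0$, this increases to $\tau^0:=\inf\{t\ge t_0:Z_t\notin D\}$. These two limits hold for every continuous path and every open set $D$.

Let $\mu\to\infty$ in case (S), and then let $j\to\infty$ and $\delta\to0$. By bounded convergence, \eqref{e:pen} holds with its two terms replaced by the respective values of
\[
\sup_\vartheta\EE\,Y_{(\vartheta\vee t_0)\wedge\tau^0\wedge T}(Z).
\]
In case (P), only $\vartheta=\infty$ is allowed.

\emph{Step III (the initial and final times).} We now average over $\Theta$ as well. Both processes are martingales with the marginals of $x+B$. By Doob's inequalities,
\[
\EE\sup_{t\le t_0}|Z_t-x|^2\le\frac{4r(x)^2}m,\qquad\PP(\tau\le t_0)\le\frac1m .
\]
For $t\ge T$, the Chernoff bound gives $\PP(\tau>t)\le\PP(t\chi_d^2\le R^2)\le(eT/4t)^{d/2}$. Since $d\ge m\ge6$,
\[
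\PP(\tau>T)+T^{-2}\,\EE(\tau-T)_+^2\le C/m .
\]
Consider $\sup_\vartheta|Y_{\vartheta\wedge\tau}-Y_{(\vartheta\vee t_0)\wedge\tau^0\wedge T}|$. On the event $\{t_0<\tau\le T\}$ we have $\tau^0=\tau$, and this quantity is at most
\[
2|g|_1\sup_{t\le t_0}|Z_t-x|+t_0|f|_\infty .
\]
Off that event, it is at most $C\M+|f|_\infty(\tau-T)_+$. Its mean square is therefore at most $C\M^2/m$ for both processes. Together with Step II and the conditional Jensen inequality, this proves the theorem.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:lower}]
Take $f(y)=d\cos(a\cdot y)$ with $a\sim N(0,s^2I_d)$, where $s^2$ is either $1$ or $1+m^{-1/2}$. Then $\M=4$. The restriction of $f$ to an $m$-dimensional subspace is a function of the projection of $a$, which has law $N(0,s^2I_m)$. The relative entropy of the second of these laws with respect to the first is at most $1/4$. By Pinsker's inequality, their total variation distance is less than $1/2$.

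It\^o's formula gives $1-d\cdot\tau=2\int_0^\tau B\cdot dB$. Hence $\EE\tau=1/d$ and $\EE(1-d\cdot\tau)^2\le4/d$. Replacing $\tau$ by $1/d$ in (P), we get
\[
\Big|u(0)-\int_0^1e^{-t|a|^2/(2d)}\,dt\Big|\le\frac2{\sqrt d}.
\]
As $d\to\infty$, $u(0)$ therefore converges in probability to $\int_0^1e^{-ts^2/2}dt$. The two limits differ by at least $cm^{-1/2}$. A rule whose mean square error is a small multiple of $1/m$ for every $a$ would identify $s$ with probability greater than $3/4$ under both laws. This contradicts the bound on the total variation distance.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:unif}]
The oscillation of $u$ is at most $2\M$. The interior gradient estimate \cite[Section 3.4]{GT} gives $|\nabla u|\le Cd^2\M/\delta$ on $\{r\ge\delta/2\}$. Let $\Xi$ be a net of $\{r\ge\delta\}$ with mesh $c\gamma\delta/d^2$ and at most $(Cd^2R/\gamma\delta)^d$ points. Then $|u(x)-u(x^\Xi)|\le\gamma\M/2$ whenever $r(x)\ge\delta$.

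At each point of $\Xi$, Theorem \ref{t:point} and Chebyshev's inequality show that $|u_\Theta-u|>\gamma\M/2$ with probability at most $1/4$. By Hoeffding's inequality, the median has such an error with probability at most $e^{-N/8}$. A union bound over $\Xi$ completes the proof.
\end{proof}

\subsection{Proofs for Subsection \ref{ss:MC} and Section \ref{s:NN}}\label{pf:MC}

\begin{proof}[Proof of Theorem \ref{t:MC}]
Constants may depend on $p$ and $K$. Let $\eta:=c\gamma^2$ with $c$ small, and let
\[
m:=\min\big(d,\,\max(m_0(p),\lceil\eta^{-2p^*}\rceil)\big).
\]
Problem \eqref{e:model} satisfies (A1)--(A2) with $\lambda=1$. By the choice of $m$, Proposition \ref{p:stab} holds with $\eps_m$ replaced by $\eta$.

First we truncate $f$ at the levels $\pm(\psi_+-\psi_-)/\eta$. This changes $f$ only where $\psi_+-\psi_-<\eta$. If $f'$ is the new source and $u'$ the new solution, the two variational inequalities give
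\[
\|u-u'\|_2^2\le\int_D(f-f')(u-u')\le\eta|D| .
\]
We include this truncation in $\Phi$, and assume from now on that $f$ vanishes outside $D$. Comparison with the zero function gives $\|\nabla u\|_p^p\le C|D|$.

\emph{Step I (local problems).} Let $O$ be a uniformly distributed orthonormal $d\times m$ frame, with range $E$. Parametrize $y+E$ by $w\mapsto y+\sqrt{d/m}\,Ow$, so that $|\nabla_wv|=|\nabla_Ev|$. Tile the $w$-space by a uniformly shifted grid of cubes $Q$ of side $\ell:=m/\eta$. Divide each cube into $M:=\lceil m^2\eta^{-5}\rceil^m$ equal cells, and let $\Pi$ denote averaging over the cells. Their side is at most $\eta^4/m$. Applying the one-dimensional Poincar\'e inequality in each coordinate, we get
\begin{equation}\label{e:poin}
\|z-\Pi z\|_q\le\eta^4\|\nabla_Ez\|_q,\qquad1\le q<\infty .
\end{equation}

Put $\varrho(x,s):=\dist(s,[\psi_-(x),\psi_+(x)])$ and $H(x,s):=-f(x)s+\eta^{-3}\varrho(x,s)$. On each cube of each affine slice, let $v$ minimize
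\begin{equation}\label{e:loc}
\int_Q\frac1p|\nabla_wv|^p+\frac12v^2+H(\cdot,\Pi v)\,dw\qquad\text{among }v\in W_0^{1,p}(Q)\text{ with }|v|\le1 .
\end{equation}
This defines a random function $v$ on $\R^d$, which vanishes on the cubes that miss $D$. Let $I(v)$ be the integral of the same integrand over $\R^d$. Since $I(v)\le I(0)=0$ and $\|\Pi v\|_2\le\|v\|_2$,
\[
\frac1p\|\nabla_Ev\|_p^p+\eta^{-3}\int\varrho(\cdot,\Pi v)\le\frac12|D| .
\]
With \eqref{e:poin} and H\"older's inequality, this gives
\begin{equation}\label{e:small}
\|v-\Pi v\|_{L^1(D)}\le C\eta^4|D|,\qquad\int_D\varrho(\cdot,v)\le C\eta^3|D| .
\end{equation}

\emph{Step II (comparison with $u$).} On each cube let $\chi:=\min(1,\dist(w,\partial Q))$. Given $O$, each point satisfies $\chi\ne1$ with probability at most $2m/\ell=2\eta$. Hence $\EE J_E(\chi u)\le\EE J_E(u)+C\eta|D|$. The function $\chi u$ is admissible in \eqref{e:loc}, vanishes outside $D$, and lies between the obstacles. Using \eqref{e:poin} with $q=1$, we obtain
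\[
\EE I(v)\le\EE I(\chi u)\le\EE J_E(\chi u)+2\eta\,\EE\|\nabla_E(\chi u)\|_1\le\EE J_E(u)+C\eta|D| .
\]

Let $\widetilde v$ be the projection of $\operatorname{sgn}(v)(|v|-\eta)_+$ onto $[\psi_-,\psi_+]$. It belongs to $\mathcal W^p$, since on each slice it is a Sobolev function dominated by a continuous function that vanishes outside $D$. We have $|\widetilde v|\le|v|$, and \eqref{e:small} gives $\|\widetilde v-\Pi v\|_{L^1(D)}\le C\eta|D|$.

Inside $D$, the projection acts only on the set $\{\varrho(\cdot,v)>\eta\}$, which has measure at most $C\eta^2|D|$ by \eqref{e:small}. Where it acts, $\nabla_E\widetilde v$ equals $\nabla_E\psi_+$ or $\nabla_E\psi_-$. Elsewhere $|\nabla_E\widetilde v|\le|\nabla_Ev|$. Since $\EE|\nabla_E\psi_\pm|^{2p}\le C$, the Cauchy--Schwarz inequality gives
\[
\EE\|\nabla_E\widetilde v\|_p^p\le\EE\|\nabla_Ev\|_p^p+C\eta|D| .
\]
Consequently,
\[
\EE J_E(\widetilde v)\le\EE I(v)+C\eta|D|\le\EE J_E(u)+C\eta|D| .
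\]
Proposition \ref{p:stab} now gives $\|\widetilde v-u\|_{2,\Omega}^2\le C\eta|D|$. All the functions involved are bounded by $1$, so
\begin{equation}\label{e:Piv}
\EE\int_D|\Pi v-u|^2\le C\eta|D| .
\end{equation}

\emph{Step III (sampling).} For fixed $x$, the position $w_0$ of $x$ in its cube is uniform in $(0,\ell)^m$ and independent of $O$. We may therefore use the same pair $(O,w_0)$ for all $x$ without changing \eqref{e:Piv}.

The data enter \eqref{e:loc} only through the averages of $H(\cdot,s)$ over the $M$ cells. Draw $n:=\lceil M^2\eta^{-8}\rceil$ independent uniform points $w_i$ in each cell, and replace these averages by empirical means. This uses the values of $\mathbf y$ at the $N=Mn$ points
\[
x+z_i,\qquad z_i:=\sqrt{d/m}\,O(w_i-w_0).
\]
Let $\widehat v$ be the minimizer of the empirical problem, and set $\widehat u(x):=\Pi\widehat v(w_0)$.

Let $\Delta_k(s)$ be the sampling error in the $k$-th cell. Since $\Delta_k(0)=0$ and $|\partial_sH|\le2\eta^{-3}$,
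\[
\EE\sup_{|s|\le1}|\Delta_k(s)|\le\int_{-1}^1\EE|\Delta_k'(s)|\,ds\le4\eta^{-3}n^{-1/2}.
\]
Both functionals are $1$-strongly convex in $L^2(Q)$, so $\|\widehat v-v\|_{L^2(Q)}^2\le2\frac{|Q|}M\sum_k\sup|\Delta_k|$. Hence
\begin{equation}\label{e:cont}
\sup_Q|\Pi\widehat v-\Pi v|^2\le2\sum_{k\le M}\sup_{|s|\le1}|\Delta_k(s)| ,
\end{equation}
and the right-hand side has mean at most $8\eta$. With \eqref{e:Piv}, we obtain $\EE\int_D|\widehat u-u|^2\le C\eta|D|$. For small $c$ this proves the error bound. Also, $\log N\le Cm\log(1/\eta)\le C\gamma^{-5p^*}$.

The map $\Phi$ from the sampled values to $\widehat u(x)$ depends only on $p$, $\eta$, $m$ and the cell containing $w_0$. There are finitely many such maps as $d$ varies. The argument for \eqref{e:cont}, applied to two sets of sampled values, shows that each of them is continuous on $([-1,1]\times[-1,0]\times[0,1])^N$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:convex}]
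(i) By comparison with constants, $|u|\le1$. Define $\Psi$ by $\Psi(0)=0$ and $\Psi'(s)=\max(2-s,1)^{1/(p-1)}$. Since $|\nabla r|=1$ almost everywhere in $D$ and $\Delta r\le0$, we have $-\Delta_p\Psi(r)\ge1_{\{r<1\}}$ weakly.

The function $(u-\Psi(r))_+$ belongs to $W_0^{1,p}(D)$, and it vanishes on $\{r\ge1\}$ because $\Psi(1)\ge1$. Where it is positive, $f-u\le1$. Using it as a test function gives $u\le\Psi(r)\le Kr$. The same argument applies to $-u$. Thus the unconstrained minimizer lies between the obstacles. The condition $\Delta r\le0$ is invariant under dilations.

(ii) After a dilation we may assume that $\lambda_0=1$. Then $\|u\|_p^p\le\|\nabla u\|_p^p\le|D|$. We also have $\|u\|_2^2\le C|D|$. This is clear for $p\ge2$. For $p<2$, test the equation with $|u|^{2-p}u$ and apply Poincar\'e's inequality to $|u|^{2/p}$. This gives $\int u^2\le C\int|u|^{3-p}$, and H\"older's inequality concludes.

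Let $u_\lambda\in W_0^{1,p}(D)$ solve $\lambda u_\lambda-\Delta_pu_\lambda=f$. Then $\|\nabla u_\lambda\|_p^p\le|D|$. The energy $\int\frac1p|\nabla v|^p-fv$ of $u_\lambda$ exceeds that of $u$ by at most $\frac\lambda2\|u\|_2^2$. By \eqref{e:breg} and the inequalities of H\"older and Poincar\'e,
\[
\|u_\lambda-u\|_1\le C\lambda^{1/\max(2,p)}|D| .
\]
Choose $\lambda=c\gamma^{\max(2,p)}$. The function $\lambda u_\lambda$ solves the equation in (i) with $\nu=\lambda^{1-p}$. It remains to apply (i) with accuracy $\lambda\gamma/2$ and to divide by $\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:NN}]
Apply Theorem \ref{t:MC} with accuracy $\gamma/2$. Fix a realization of $(\Phi,z_1,\dots,z_N)$ for which $\int_D|u-\widehat u|^2\le\gamma^2|D|/4$.

The set $\mathcal C$ is finite, and its members are continuous on compact boxes. Hence each of them is within $\gamma/4$ of a ReLU DNN whose size and depth are bounded in terms of $(p,K,\gamma)$ \cite{Pi}. For the same reason, there is $\eps_0(p,K,\gamma)>0$ such that changing every argument by at most $\eps_0$ changes the value by at most $\gamma/4$.

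Feed the network for $\Phi$ with the $3N$ translates of the data networks, clipped to the intervals $[-1,1]$, $[-1,0]$ and $[0,1]$. Outside $D$ the value supplied for $f$ is irrelevant, because of the truncation included in $\Phi$. The resulting network is therefore within $\gamma/2$ of $\widehat u$ on $D$.

A translation changes at most $S$ biases in the first layer. Equalizing depths costs $O(S)$ weights per scalar output, and composition at most doubles the total size \cite[Section II]{EPGB}. Since $N$ is bounded in terms of $(p,K,\gamma)$, the size is at most $C_0S$.
\end{proof}

\end{document}
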